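# Convergence of Greedy-GQ Along a Trajectory Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy-GQ (Maei et al., 2010) is an off-policy control algorithm whose published guarantee is convergence to stationary points of the projected Bellman error. We show that, with a greedy target policy and data from a single trajectory, its convergence to such points is undecidable. For every rational discount factor in $(0,1)$, we turn any two-counter machine into a finite MDP with two actions and four features. The optimal action-value function is linear in the features, its weight vector is the only stationary point, and Q-learning finds it. With power-law step sizes, Greedy-GQ finds it almost surely if the machine halts. Otherwise, from an open set of initial weights and with small enough initial step sizes, it converges to a non-stationary point with high probability. Even on the instances where it succeeds, the time needed has no computable bound, although rewards, features, conditioning and mixing time are uniformly bounded. We also prove a weaker guarantee that does hold on finite problems.

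---

Gradient temporal-difference methods obtain stability by descending an objective function. Maei et al. (2010) brought this idea to control. Their Theorem 1 states that Greedy-GQ, run along the trajectory of a fixed behavior policy, converges to the stationary points of the projected Bellman error $J$. A natural improvement would be a rate, at least when $J$ has a single stationary point. Rates under Markovian sampling are known for smooth target policies (Wang & Zou, 2020; Xu & Liang, 2020; Wang et al., 2022).

For the greedy target policy, no such improvement is possible. The asymptotic statement itself can fail, no algorithm can recognize the problems on which it holds, and on those problems it holds at no computable rate.

The original proof treats the sampling noise as a martingale difference sequence, which along a trajectory it is not. The weights fluctuate, at the scale of the step size, in a way that is correlated with the current state. For smooth updates this is harmless. Near a tie between actions, however, these fluctuations decide which action enters the gradient correction. We use them to hold one weight behind a barrier that is absent from $J$, and to store two counters in two other weights. The environment guesses computations at random, the greedy choices check the guesses, and the barrier can be passed only after a correct halting computation.

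The closest earlier results concern nonsmooth optimization. Sampled subgradients define a conservative field, which may have artificial critical points (Bolte & Pauwels, 2021). Guarantees for incremental sampling allow for these points (Pauwels, 2021), whereas independent sampling generically avoids them (Bianchi et al., 2020; Bolte et al., 2022). Li (2026) and Li & Hu (2026) show that subgradient methods with bounded noise can converge to non-minimizers, but their limits are still Clarke stationary. Counter machines have been used to prove undecidability for piecewise affine systems (Blondel et al., 2001) and constrained random walks (Gamarnik, 2002). We borrow that strategy. The difference is that here the update rule is prescribed, and its averaged dynamics converge globally on every instance.

## 1. The learning problem

Consider a finite MDP with discount factor $\gamma$ and finitely many reward values. A behavior policy generates a stationary, irreducible chain $(S_t,A_t)$ with law $\mu$. Let $Q_\theta(s,a)=\theta^\top\varphi(s,a)$ and $\varphi_t=\varphi(S_t,A_t)$. Let $\hat\varphi_{t+1}$ be the feature vector of an action maximizing $Q_{\theta_t}(S_{t+1},\cdot)$. Greedy-GQ is

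$$
\begin{aligned}
\delta_{t+1}&=R_{t+1}+\gamma\theta_t^\top\hat\varphi_{t+1}-\theta_t^\top\varphi_t,\\
\theta_{t+1}&=\theta_t+\alpha_t\big[\delta_{t+1}\varphi_t-\gamma(w_t^\top\varphi_t)\hat\varphi_{t+1}\big],\\
w_{t+1}&=w_t+\beta_t\big[\delta_{t+1}-w_t^\top\varphi_t\big]\varphi_t.
\end{aligned}\tag{1}
$$

Deleting the term containing $w_t$ from the update of $\theta_t$ gives Q-learning.

The *type* of a transition is $z=(\varphi,r,(\varphi'_a)_a)$, listing its features, its reward and the features of the actions at the next state. Let $\nu$ be the stationary law of the type. Define

$$
C=\mathbb E_\nu[\varphi\varphi^\top],\qquad
F(\theta)=\mathbb E_\nu\big[(r+\gamma\max_a\theta^\top\varphi'_a-\theta^\top\varphi)\varphi\big],
$$

$$
w^*(\theta)=C^{-1}F(\theta),\qquad J(\theta)=F(\theta)^\top C^{-1}F(\theta).
$$

A *selection* $\sigma$ assigns an action distribution to each type. It is *greedy for* $\theta$ if it uses only maximizers of $\theta^\top\varphi'_a$. Put

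$$
A_\sigma=\mathbb E_\nu\Big[\varphi\Big(\varphi-\gamma\sum_a\sigma(a|z)\varphi'_a\Big)^{\!\top}\Big].
$$

If $\sigma$ is greedy for $\theta$, then $F(\theta)=F(0)-A_\sigma\theta$.

Call $\nu$ *regular* if $C$ is nonsingular and $F(\theta)\ne F(0)$ for all $\theta\ne0$. In our setting, the hypotheses of Maei et al. on the problem reduce to their (P2) and (L3): $C$ is nonsingular, and so is $A_\sigma$ for each greedy target policy. These imply regularity.

We call $\theta$ *stationary* if zero belongs to the Clarke subdifferential of $J$ at $\theta$. This contains the Fréchet subdifferential used by Maei et al., so our negative results apply to their definition too.

## 2. Derivation of the hard problems

A two-counter machine $\mathsf M$ has a halt instruction and finitely many instructions of two other kinds. An *increment* adds one to a counter. A *test* branches on whether a counter is zero, and decrements it if it is not. Let $T(\mathsf M)\le\infty$ be the running time from zero counters. Whether $T(\mathsf M)<\infty$ is undecidable (Minsky, 1967).

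Fix a rational $\gamma\in(0,1)$. Write $\theta=(x,y_1,y_2,v)$, with unit vectors $e_x,e_1,e_2,e_v$, and set

$$
\lambda=18+32/\gamma^2,\qquad q=\frac1{8\lambda}\ge\frac{\gamma^2}{400},\qquad \theta^*=(\lambda,0,0,1).
$$

The actions are $0$ and $1$. The behavior policy takes action $1$ with probability $q$ in every state. Two small rational constants $0<p\le c\le1/2$ will be chosen later.

All possible successors $s'$ of a pair $(s,a)$ will have the same features. We can therefore define deterministic rewards by

$$
r(s,a)=Q_{\theta^*}(s,a)-\gamma\max_{a'}Q_{\theta^*}(s',a').
$$

This gives $Q^*=Q_{\theta^*}$.

**Gadgets.** A *blank* state has zero features, so leaving it changes neither $\theta$ nor $w$. Each gadget is a short path that begins and ends with a blank state. Unless stated otherwise, the two actions have the same features.

For a reference step size $\bar\alpha$, write $X=x/\bar\alpha$ and $Y=y/\bar\alpha$. The *nominal* effect of a gadget is its effect when the coefficients in (1) are evaluated at $\theta=0$, $w=\theta^*$ and $\alpha_t=\bar\alpha$, with the greedy actions as they actually occur.

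- **Shift$(k)$**, for $k\in\mathbb R^3$, has one state with features $\varphi=(k,1-\lambda k_x)$. Its update is $\alpha_t(1-\theta^\top\varphi)\varphi$. Nominally it adds $k$ to $(X,Y)$.

- **A gate of strength $b$** has a *trigger* state with features $(b/\gamma)e_v$, followed by a *choice* state with action features $\varphi^0,\varphi^1$. In the coordinates $(x,y)$, the trigger's update is $-\alpha_tbw_v\hat\varphi$. If the behavior policy then takes action $a$, the next update is $\alpha_t((\theta^*-\theta)^\top\varphi^a)\varphi^a$.

- **Pull$(i)$** is a gate of strength $c$ with $\varphi^1=e_i$ and $\varphi^0=-e_i$. It moves $y_i$ by $\alpha_tcw_v$ against its sign, and then multiplies $y_i$ by $1-\alpha_{t+1}$.

- **Step$(b,u,\ell)$**, for $u\in\mathbb R^2$, consists of Shift$(-\ell e_x)$, a gate of strength $b$ with
$$\varphi^1=(0,u,\lambda),\qquad\varphi^0=(-1,0,0,\lambda),$$
and Shift$((\ell-b)e_x)$. It *fires* if action $1$ is the greedy action used at the trigger.

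Since $\theta^\top(\varphi^1-\varphi^0)=x+u^\top y$, the shifts and the trigger of a Step nominally implement the rule

$$
\text{if }X+u^\top Y>\ell,\text{ subtract }b(1,u)\text{ from }(X,Y).\tag{2}
$$

At its choice state, action $0$ has no nominal effect, because $\theta^{*\top}\varphi^0=0$. Action $1$ leaves $x$ unchanged. A Step leaves $y$ *exactly* unchanged if $u=0$, or if it does not fire and the behavior policy takes action $0$.

Finally, **Barrier$(\ell)$** is Step$(2,0,\ell)$ followed by Step$(-2,0,\ell+2)$, and **Check$(u,\ell)$** is Step$(10,u,\ell)$. The two gates of a barrier have opposite strengths, so their nonlinear terms cancel in $F$. Along a trajectory they are evaluated at different values of $x$, and need not cancel.

**Rounds.** The MDP runs in rounds. Each round has a *mode*, which is either *reset* or an instruction of $\mathsf M$. A round has four parts.

1. One or two blank states, chosen by a fair coin.
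2. The *base block*: Shift$(e_x)$, Barrier$(\ell)$, Barrier$(\ell')$. Here $(\ell,\ell')$ is $(0,0)$ in reset mode, $(-10,-10)$ in halt mode, and $(0,-10)$ otherwise.
3. In reset mode only, Pull$(1)$ and Pull$(2)$.
4. With probability $1-p$, the round is *quiet*: it ends and the mode is kept. With probability $p/2$, it ends and the mode becomes reset. With probability $p/2$, the mode is executed as in the table.

| Mode | Gadgets | Next mode |
|---|---|---|
| reset | Check$(u,5)$ for each $u\in\{\pm e_1,\pm e_2\}$ | first instruction |
| increment $i$ | Shift$(100e_i)$ | its successor |
| test $i$, guess zero | Check$(e_i,50)$ | zero branch |
| test $i$, guess positive | Check$(-e_i,-50)$, Shift$(-100e_i)$ | positive branch |
| halt | none | reset |

Guesses are fair coin flips. If the behavior policy takes action $1$ at the choice state of a check, the round is completed but the next mode is reset. We call this an *abort*.

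A state records the mode, the position within the round and whether an abort has occurred. All random branching by the environment takes place between blank states. We keep only the states reachable from the start $s_0$ of a reset round.

An *attempt* begins with a round that executes the reset mode, and lasts until the next return to $s_0$.

## 3. Convergence analysis

We run the algorithm under two conditions.

**(S)** $\alpha_t=(t+n)^{-a_1}$ and $\beta_t=(t+n)^{-a_2}$, where $1/2<a_2<a_1\le1$ and $n\ge1$.

**(T)** Ties are broken in favor of action $0$.

The schedules in (S) satisfy the step-size conditions of Maei et al.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and assume (S) and (T). There are constants $c,p,K$ and a nonempty open set $\Omega\subset\mathbb R^4$, depending only on $\gamma$, such that the following hold for every machine $\mathsf M$.*

*(a) The problem of Section 2 has $O(|\mathsf M|)$ states and rational data, and satisfies the hypotheses of Theorem 1 of Maei et al. Its features, rewards, mixing time and $\|C^{-1}\|$ are bounded by $K$. The only stationary point of $J$ is $\theta^*$.*

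*(b) From any initial weights, Q-learning along the trajectory converges almost surely to $\theta^*$. So does Greedy-GQ on independent transitions drawn from the stationary law.*

*(c) If $\mathsf M$ halts, Greedy-GQ along the trajectory converges almost surely to $\theta^*$ from any initial weights.*

*(d) Given $\theta_0\in\Omega$, $w_0$, $a_1$, $a_2$ and $\varepsilon>0$, there is an $n_0$, independent of $\mathsf M$, with the following property. For $n\ge n_0$, with probability at least $1-\varepsilon$, Greedy-GQ along the trajectory satisfies*

$$
\|Q_{\theta_t}-Q^*\|_\mu\ge0.9\,\|Q^*\|_\mu\qquad\text{for all }t<e^{T(\mathsf M)/K}-n.
$$

*If $\mathsf M$ does not halt, then with probability at least $1-\varepsilon$ the iterates converge to a non-stationary point.*

We first show that there are at most two possible limits. We then describe the dynamics near the bad one, and prove that escaping from it is equivalent to halting. All implied constants in this section depend only on $\gamma$ unless stated otherwise. We take $c$ sufficiently small, and then $p$ sufficiently small relative to $c$.

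### 3.1. The possible limits

Define

$$
E=\{\theta: A_\sigma^\top w^*(\theta)=0\text{ for some selection }\sigma\text{ greedy for }\theta\}.
$$

The following general result is proved in Appendix A.

**Theorem 2.** *Consider any finite problem as in Section 1 with regular $\nu$. Under (S), with any tie-breaking, almost surely the iterates of Greedy-GQ are bounded, $w_t-w^*(\theta_t)\to0$, and every limit point of $\theta_t$ lies in $E$. The same holds for independent transitions.*

For the rest of this section, multiply $C,F,J,A_\sigma$ by the mean length of a round, which is bounded. Expectations then become mean sums over one round, while $w^*$ and $E$ are unchanged.

Reset mode is entered with probability at least $p/2$ and left with probability at most $p/2$. Its stationary frequency among rounds is therefore some $f\ge1/2$.

Let $C_0$ be the contribution to $C$ of the base block and of the choice states of the pulls. It is block diagonal, with $y$-block $fI$. Its $(x,v)$-block includes the outer products of $(1,1-\lambda)$ and $(0,2/\gamma)$. Thus $C_0$ is positive definite, uniformly in $\mathsf M,c,p$.

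Every base block has nine shifts, whose $x$-components sum to one, and four gates. Hence

$$
C_0\theta^*=e_x+\big(9-\lambda+16/\gamma^2+4q\lambda^2\big)e_v=e_x.\tag{3}
$$

**Proposition 3.** *Write $\Delta=\theta^*-\theta$. Then*

$$
F(\theta)=(C_0+O(c))\Delta,\qquad w^*(\theta)=\Delta+O(c)\|\Delta\|,\tag{4}
$$

$$
J(\theta)=(1+O(c))\Delta^\top C_0\Delta,\qquad \Delta^\top C_0\Delta=\lambda-2x+\theta^\top C_0\theta.\tag{5}
$$

*The set $E$ contains at most one point $\theta^\circ$ other than $\theta^*$. Such a point has $x=y_1=y_2=0$ and $\|\theta^\circ\|+\|w^*(\theta^\circ)-\theta^*\|=O(c)$.*

*Proof.* The pull triggers contribute $O(c)$ to $C$ and $A_\sigma$, and part 4 of a round contributes $O(p)$. The strengths of the base gates sum to zero, and their two action features differ by $e_x$. Therefore

$$
C=C_0+O(c),\qquad A_\sigma=C_0+k_\sigma e_ve_x^\top+O(c),\tag{6}
$$

where $k_\sigma=0$ if $\sigma$ acts identically at all base gates. This is the case for a greedy selection when $x\ne0$, and for every greedy policy under (T).

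The map $F$ is continuous and piecewise affine, with slopes $-C_0+O(c)$, and $F(\theta^*)=0$. This gives (4). Together with (3), it gives (5).

Let $\theta\in E$. If $x\ne0$, then $A_\sigma$ is nonsingular, so $w^*(\theta)=0$ and $\theta=\theta^*$.

If $x=0$, then (4) and (6) give $C_0\Delta=se_x+O(c)\|\Delta\|$ for some scalar $s$. By (3), $\Delta=s\theta^*+O(c)\|\Delta\|$. Comparing first coordinates gives $s=1+O(c)\|\Delta\|$. Hence $\theta=O(c)$ and $w^*(\theta)=\theta^*+O(c)$.

If also $y_i\ne0$, the $y_i$-component of $A_\sigma^\top w^*$ is

$$
-f\,(y_i+cw_v^*\operatorname{sgn}y_i)+O(p),
$$

which is nonzero for $p$ small relative to $c$. So $\theta$ lies on the $v$-axis. The two actions always have the same $v$-feature, so the nonzero vector $g=A_\sigma e_v$ does not depend on $\sigma$. The $v$-component of the equilibrium equation is $g^\top C^{-1}(F(0)-vg)=0$, which has exactly one solution. ∎

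By (4) and (6), $\nu$ is regular. Since the increments of bounded iterates vanish, Theorem 2 shows that $\theta_t$ converges almost surely to $\theta^*$ or to $\theta^\circ$.

*Proof of Theorem 1(a) and (b).* Equation (6) gives (P2), (L3) and the bound on $C^{-1}$.

From any state, $s_0$ is reached within two rounds with probability at least $p/2$. Quiet reset rounds return to $s_0$ after either of two consecutive numbers of steps. Thus for some fixed $m$, the $m$-step probability of being at $s_0$ is bounded below, uniformly over starting states and machines. This bounds the mixing time.

Outside finitely many hyperplanes, $\nabla J=-2(C_0+O(c))^\top w^*$. Every Clarke subgradient is a convex combination of limits of these gradients, and so has the same form. It vanishes only at $\theta^*$. The remaining claims in (a) are immediate from the construction.

By (4), the equation $\dot\theta=F(\theta)$ contracts $\|\theta-\theta^*\|$ exponentially. With zero rewards it contracts $\|\theta\|$ exponentially. Remark 13 in the appendix then gives convergence of Q-learning.

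With independent transitions, the conditional mean direction of Greedy-GQ is a fixed positive multiple of $F(\theta)-Cw+A_\sigma^\top w$, where $k_\sigma=0$ by (T). By (3), its $x$-component is bounded below by a positive constant near $(\theta^\circ,w^*(\theta^\circ))$. The accumulated martingale noise converges on the event that the iterates are bounded, while $\sum\alpha_t=\infty$. Convergence to $\theta^\circ$ therefore has probability zero. ∎

### 3.2. The dynamics of a round

Call a round *accurate* if throughout it

$$
\|\theta_t\|+\|w_t-\theta^*\|\le\rho,\qquad|\alpha_t/\bar\alpha-1|\le\rho.\tag{7}
$$

Let $\tilde X$ start the round equal to $X$ and follow the nominal effects. Rounds have bounded length, and each increment of $X$ is within $O(\rho)$ of its nominal value. We can thus fix $\rho\le0.01$, independently of $c$ and $p$, so that $|X-\tilde X|\le0.1$ throughout an accurate round.

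In such a round, consider the values on entry to a Step. The Step fires if $\tilde X+u^\top Y>\ell+0.1$, and does not fire if $\tilde X+u^\top Y<\ell-0.1$.

**Lemma 4.** *Let $X$ and $X'$ be the values at the start and end of an accurate round.*

1. *Outside halt mode, $X\le1/2$ implies $\tilde X\le0.1$ after the base block, and $X'\le0.2$. If in addition a check fires, then $X'\le-9.8$.*
2. *Outside reset mode, $X\le-9.5$ implies $X'\le-9.8$.*
3. *If $X\ge-5$ and no check fires, then $X'\ge-5$. In halt mode, $X\ge-5$ implies $X'\ge X+0.9$.*
4. *In a quiet reset round, either $X'\ge X+0.9$ or $|X'|\le2.2$. If $X\le2.5$, then $X'\le0.2$. Also $|Y_i'|\le\max(|Y_i|-c/2,\,1)$.*

*Proof.* The second Step of a barrier cannot fire unless the first does. Thus Barrier$(\ell)$ changes $\tilde X$ by $0$ or $-2$. The change is $-2$ when the entry value lies in $(\ell+0.1,\ell+3.9)$. It is $0$ when the entry value lies outside $[\ell-0.1,\ell+4.1]$.

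A round first adds one to $\tilde X$, then applies its two barriers, and then subtracts ten for each check that fires. A barrier at $\ell$ takes any value at most $\ell+1.5$ to at most $\ell+0.1$, which proves 1 and 2.

Barrier$(-10)$ does not affect values of at least $-4$. When Barrier$(0)$ changes a value, the result lies in $[-2.1,2.1]$. This proves 3 and the first claim of 4. Two barriers at zero take a value at most $3.5$ first to at most $1.5$ and then to at most $0.1$, which proves the second claim. The last claim holds because a pull moves $Y_i$ against its sign by an amount in $[c/2,2c]$ and then shrinks it. ∎

Next consider the counters. Let $\bar\alpha=\alpha_t$, and suppose that an attempt takes place in accurate rounds within $[t,t+m]$. Suppose its initial checks are made at values $|Y_i^0|\le15$. Let $N_i$ be the net number of increments of counter $i$ so far in the attempt. Until a check fires or an abort occurs,

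$$
Y_i=Y_i^0+100(1-v_t)N_i+O(m^2\alpha_t).\tag{8}
$$

Indeed, $y_i$ then changes only at the counter shifts. Such a shift at time $s$ adds $\pm100\alpha_s(1-v_s\mp100y_{i,s})$. Each of $|v_s-v_t|$, $|y_{i,s}|$ and $|\alpha_s/\alpha_t-1|$ is $O(m\alpha_t)$, the last because $\alpha_t\ge1/(t+n)$. Summing at most $m$ errors proves (8).

### 3.3. No escape without a halting computation

By (4) and (5), we can choose a small $\rho_1\in(0,1)$ such that, for all sufficiently small $c$,

$$
x\le\rho_1,\quad J(\theta)\le\lambda+3\rho_1
\quad\Longrightarrow\quad
\|\theta\|+\|w^*(\theta)-\theta^*\|\le\rho/2.\tag{9}
$$

To see this, note that the hypotheses force $\theta^\top C_0\theta\le6\rho_1$. Let

$$\Omega=\{\theta:x<0,\ \|\theta\|<\rho_2\},$$

with $\rho_2$ so small that $J\le\lambda+2\rho_1$ on $\Omega$ for every machine.

**Proposition 5.** *Theorem 1(d) holds for this $\Omega$.*

*Proof.* All machines use the same finite set of types. By (4) and (6), the closure of their set of laws $\nu$ is a compact set of regular laws. Their mixing times are uniformly bounded. Lemmas 9, 10 and 12 therefore apply uniformly in $\mathsf M$.

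Write $\tau_t=\sum_{s<t}\alpha_s$ and fix any $\tau_*>0$. For large $n$, with probability at least $1-\varepsilon/2$, these lemmas give the following:

- $J(\theta_t)\le\lambda+3\rho_1$ for all $t$;
- the iterates are bounded by a constant depending only on $\gamma$ and $w_0$;
- $\|w_t-w^*(\theta_t)\|\le\rho/2$ whenever $\tau_t\ge\tau_*$.

Using the second property, choose $\tau_*$ so that $x_t\le x_0/2$ while $\tau_t\le2\tau_*$.

Each round ends an attempt with probability at least $p/2$. For a suitable $K$, the probability that an attempt starts at time $t$ and lasts more than $K\log(t+n)$ steps is at most $(t+n)^{-2}$. For large $n$, with probability at least $1-\varepsilon/2$, there is no such attempt. We work on the intersection of these two events.

We claim that, once $\tau_t\ge\tau_*$, we have $x_t\le\alpha_t/2$ at the start of every round, up to the beginning of an attempt that carries out the true halting computation.

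A round starting with $x_t\le\alpha_t/2$ has $x\le\rho_1$ throughout when $n$ is large. By (9), it is accurate. Here $\bar\alpha$ may be the step size at the start of that round or of the current attempt.

The first round under consideration has $X\le-9.5$. If it lies inside an attempt, Lemma 4(2) preserves this bound until reset. Reset rounds that do not begin an attempt preserve the claim by Lemma 4(1).

Now take a later attempt, starting at time $t$, and put $\bar\alpha=\alpha_t$. Lemma 4(1) preserves the claim until halt mode is entered. If some round before then ends with $X\le-9.5$, Lemma 4(2) preserves it for the rest of the attempt.

The remaining case is an attempt that reaches halt mode with $X>-9.5$ at the end of every preceding round. It has had no abort, and by Lemma 4(1) no check has fired. At each check we thus have $\tilde X\ge-9.6$. Since the check did not fire,

$$u^\top Y\le\ell+10.$$

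The initial checks give $|Y_i^0|\le15$. For large $n$, (8) then gives

$$|Y_i-100(1-v_t)N_i|\le16.$$

A guess of zero requires $Y_i\le60$, which excludes $N_i\ge1$. A guess of positive requires $Y_i\ge40$, which excludes $N_i=0$. By induction, all guesses are correct and the $N_i$ are the true counter values. This proves the claim.

The true halting computation takes at least $T(\mathsf M)$ steps, so it cannot begin while $K\log(t+n)<T(\mathsf M)$. Until then $x_t\le\rho_1$. By (5), (6) and $\lambda\ge50$,

$$
\frac{\|Q_{\theta_t}-Q^*\|_\mu^2}{\|Q^*\|_\mu^2}\ge(1-O(c))\frac{\lambda-2\rho_1}{\lambda}\ge0.81.
$$

If $\mathsf M$ never halts, this holds forever. The limit is then $\theta^\circ$, which is not stationary. ∎

### 3.4. Escape when the machine halts

**Proposition 6.** *If $\mathsf M$ halts, then $\mathbb P(\theta_t\to\theta^\circ)=0$. Hence Theorem 1(c) holds.*

*Proof.* In this proof, the constants $B_1,B_2,B_3$ may depend on $\mathsf M$. On the event $\theta_t\to\theta^\circ$, the first inequality in (7) holds eventually. Let $Z_t=(S_t,A_t,S_{t+1})$.

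*Drift bounds.* For each of the five processes $\xi\in\{-x,\pm y_1,\pm y_2\}$, there is a bounded function $g$ with negative stationary mean such that, eventually,

$$
\xi_t>0\quad\Longrightarrow\quad\xi_{t+1}\le\xi_t+\alpha_tg(Z_t).\tag{10}
$$

For $\pm y_i$, take $g=-c/2$ at the trigger of Pull$(i)$, a large constant in part 4 of a round, and zero elsewhere. Its mean sum per round is at most $-c/4+O(p)$.

For $-x$, note that a base gate does not fire when $x_t<0$. On the base block, take $g$ to be minus the nominal increment without firing, plus the error allowance. Again use a large constant in part 4. The mean sum is at most $-0.9+O(p)$.

When $x_t>0$, base gates fire, and the nominal sum over a base block is still one. So there is also a bounded $g_+$ with negative mean such that, eventually,

$$
x_t>0\quad\Longrightarrow\quad x_{t+1}\ge x_t-\alpha_tg_+(Z_t).\tag{11}
$$

*A bound in terms of the past.* We use the backward sums of Loynes (1962). Choose $\epsilon\in(0,1)$ so that each $g'=g+\epsilon\|g\|_\infty$ still has negative mean. By Lemma 9, $\sum\alpha_tg(Z_t)=-\infty$, so (10) forces $\xi_s\le0$ infinitely often.

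Suppose $s$ is large, $\xi_s\le0$, and $\xi$ is positive on $(s,m]$, where $m\le(1+\epsilon)s$. The step sizes in this interval lie between $(1-\epsilon)\alpha_s$ and $\alpha_s$. Hence

$$
0<\xi_m\le\alpha_s\Big(O(1)+\sum_{s<j<m}g'(Z_j)\Big).
$$

By the ergodic theorem, this is impossible for $m=\lfloor(1+\epsilon)s\rfloor$ and large $s$. Applying the same inequality from the last time at which $\xi\le0$ gives, for all large $t$,

$$
\xi_t/\alpha_t\le O(1)+2\max_{s\le t}\sum_{s\le j<t}g'(Z_j).\tag{12}
$$

*Good times.* Extend the stationary chain to negative times. Choose $B_1$ so that the following event has positive probability:

(i) $S_t=s_0$, and all backward sums ending at $t$ are at most $B_1$, for each of the five functions $g'$.

By (12), at all sufficiently late such times, $X\ge-B_2$ and $|Y_i|\le B_2$, where $\bar\alpha=\alpha_t$ and $B_2$ is a constant.

Choose $B_3$ so that, from the start of a halt round, all forward sums of $g_+$ are at most $B_3$ with positive probability. Both choices are possible because the means are negative.

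Call $t$ *good* if (i) holds and is followed by:

(ii) $N$ quiet reset rounds, then the true halting computation at one instruction per round and without aborts, and then $N'$ quiet halt rounds;

(iii) a future in which all forward sums of $g_+$ are at most $B_3$.

For any fixed $N,N'$, this event has positive probability by the Markov property. By ergodicity, there are almost surely infinitely many good times.

*Escape.* At a sufficiently late good time, all rounds in (ii) are accurate. For $N$ large, Lemma 4(3) and (4) show that the quiet reset rounds end with $|Y_i|\le1$ and with either

$$-5\le X\le1/2\qquad\text{or}\qquad X\ge0.9N.$$

The first case occurs if one of these rounds starts with $X\le2.5$. Otherwise $X$ rises by at least $0.9$ in each of them.

In the first case, we show inductively that no check fires. Each check has $\tilde X\le0.1$. The initial checks have $u^\top Y\le1$. By (8), the zero guesses have $Y_i\le2$ and the positive guesses have $Y_i\ge97$. All of these are on the non-firing side of their thresholds. By Lemma 4(3), halt mode is reached with $X\ge-5$.

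The same conclusion holds in the second case for large $N$, because the computation has fixed length and bounded increments.

For $N'$ large, the quiet halt rounds now raise $X$ above $B_3+1$, say at time $m$. Summation by parts and (iii) give

$$\sum_{j=m}^{m'}\alpha_jg_+(Z_j)\le\alpha_mB_3\qquad\text{for all }m'\ge m.$$

By (11) and induction, $x_j\ge\alpha_t>0$ for all $j\ge m$. This contradicts $x_j\to0$. ∎

This completes the proof of Theorem 1.

## 4. Consequences for convergence guarantees

**Corollary 7.** *Fix a rational $\gamma\in(0,1)$. There are fixed initial weights, with $w_0=0$, and a fixed schedule (S), for which Greedy-GQ along a trajectory has the following properties on the problems of Theorem 1.*

1. *It is undecidable whether the probability of converging to a stationary point is one or at most $0.01$.*
2. *Among the problems where this probability is one, no computable function of the number of states bounds the median time needed to reach $\|Q_{\theta_t}-Q^*\|_\mu\le\frac12\|Q^*\|_\mu$.*

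*Proof.* Take a rational $\theta_0\in\Omega$, $\varepsilon=0.01$ and $n=n_0$. The problem is computable from $\mathsf M$, so the first claim follows from Theorem 1(c) and (d). By (d), a bound as in the second claim would give a computable bound on $T(\mathsf M)$ for all halting machines. That would decide the halting problem. ∎

Our behavior policy gives every action probability at least $\gamma^2/400$. Apart from the constant, this cannot be raised. The next condition is essentially the one under which Melo et al. (2008) prove convergence of Q-learning.

**Proposition 8.** *Consider a finite problem as in Section 1 with $C$ nonsingular. If every action has behavior probability at least $\gamma^2$, then under (S) Greedy-GQ converges almost surely to the unique zero of $J$.*

*Proof.* Fix a selection $\sigma$. Let $U=Q_\theta(S_t,A_t)$ and $U'=Q_\theta(S_{t+1},A')$, with $A'$ drawn from $\sigma$. Stationarity gives

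$$\gamma^2\,\mathbb EU'^2\le\gamma^2\,\mathbb E\sum_aQ_\theta(S_{t+1},a)^2\le\mathbb EU^2.$$

Thus $\theta^\top A_\sigma\theta\ge\frac12\mathbb E(U-\gamma U')^2$. If the right side vanishes, considering a pair that maximizes $|Q_\theta|$ on the support of $\mu$ shows that $\theta=0$. So every $A_\sigma$ is nonsingular, $\nu$ is regular, and $E$ is the zero set of $F$.

For any $\theta,\theta'$, some selection satisfies $F(\theta)-F(\theta')=-A_\sigma(\theta-\theta')$. Hence $F$ has at most one zero. Theorem 2 gives both its existence and convergence to it. ∎

## 5. Conclusions and future work

Along a trajectory, Greedy-GQ with a greedy target policy remains stable on regular finite problems and approaches the set $E$. Replacing $E$ by the stationary points of $J$ is invalid in general, and no decidable condition describes exactly when it is valid. Sufficient conditions such as Proposition 8 remain possible.

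The construction has limits. The instances are engineered, and the set $\Omega$ does not contain $\theta_0=0$. The argument does not cover smooth target policies or noise added to the updates. Theorem 1(b) shows that independent sampling removes the failure on these instances. It would be useful to know how little decorrelation between the greedy choice and the current transition is enough to restore a finite-time guarantee.

## A. Results on stochastic approximation

The arguments here adapt the differential-inclusion method (Benaïm et al., 2005; Yaji & Bhatnagar, 2020), the chain rule for conservative fields (Bolte & Pauwels, 2021), and the scaling argument of Borkar & Meyn (2000). We give proofs because we need uniformity over problems.

Fix a finite set of types and a compact set $\mathcal V$ of regular laws. The map $F(\theta)-F(0)$ is positively homogeneous, so $J$ is coercive, uniformly over $\mathcal V$.

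A *run* is a sequence of types and step sizes, with $\sum\alpha_t=\infty$, together with iterates obeying (1). Put $\tau_t=\sum_{s<t}\alpha_s$. The *roughness* $\eta$ of a run relative to $\nu\in\mathcal V$ is the supremum of all the quantities $\alpha_t$, $\beta_t$, $\alpha_t/\beta_t$ and

$$
\Big|\sum_{t=s}^m\zeta_t\big(\mathbf 1\{z_t=z\}-\nu(z)\big)\Big|,\qquad\zeta\in\{\alpha,\beta\}.
$$

**Lemma 9.** *Under (S), the roughness of the run started at time $t$ tends to zero almost surely. The roughness of the whole run tends to zero in probability as $n\to\infty$, uniformly over chains of bounded mixing time.*

*Proof.* Let $Z_t$ be the chain of transitions, including rewards, with kernel $P$. For a given type $z$, solve the Poisson equation $h-Ph=\mathbf 1_z-\nu(z)$. The solution is bounded, uniformly so when the mixing time is bounded. The centered indicator at time $t$ equals

$$[h(Z_{t+1})-Ph(Z_t)]+[h(Z_t)-h(Z_{t+1})].$$

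After weighting by either step size, the second bracket sums to at most $2\|h\|_\infty\beta_s$ in absolute value over any interval starting at $s$. The first gives a martingale of total variance at most $\|h\|_\infty^2\sum\beta_t^2$. Martingale convergence and Doob's inequality give the two claims. ∎

In the next two lemmas, all rewards may be multiplied by a common factor in $[0,1]$.

**Lemma 10.** *There is a $\kappa>0$ with the following property. If $\|\theta_t\|+\|w_t\|\le B$ for $t<m$ and $\eta$ is small, then for $t\le m$,*

$$
\|w_t-w^*(\theta_t)\|\le2e^{-\kappa\tau_t/\eta}\|w_0-w^*(\theta_0)\|+O_B(\sqrt\eta).
$$

*Proof.* Split time into blocks on which $h=\sum\beta_t$ lies in $[\sqrt\eta,2\sqrt\eta]$. Within a block, $w$ moves by $O_B(\sqrt\eta)$ and $\theta$ by $O_B(\eta)$. Freezing both and replacing the type frequencies by $\nu$ costs $O_B(\eta)$.

Over one block, the error $d=w-w^*(\theta)$ therefore becomes $(I-hC)d+O_B(\eta)$. Iterate this, with $\kappa$ a lower bound on the eigenvalues of $C$, and use $\sum_{s<t}\beta_s\ge\tau_t/\eta$. ∎

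**Lemma 11.** *Take a sequence of runs with bounded initial weights, roughness tending to zero, and convergent laws and reward factors. For each $T$, the iterates with $\tau_t\le T$ are uniformly bounded for all sufficiently late runs. Along a subsequence, their interpolations converge uniformly on $[0,T]$ to a Lipschitz curve satisfying, almost everywhere,*

$$
\dot\theta=A_\sigma^\top w^*(\theta),\qquad\frac{d}{d\tau}J(\theta)=-2\|\dot\theta\|^2.\tag{13}
$$

*Here $\sigma=\sigma(\tau)$ is greedy for $\theta(\tau)$, and all quantities refer to the limiting problem.*

*Proof.* Stop each run when its norm first exceeds $B$. For late runs, Lemma 10 gives $\|w_t\|\le B'(1+\|\theta_t\|)$ up to that time, with $B'$ independent of $B$. Gronwall's inequality then bounds the iterates on $[0,T]$ independently of $B$. For large $B$, the run is never stopped on this interval. The Arzelà–Ascoli theorem gives a convergent subsequence.

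View the indicators that the type is $z$ and the greedy action used is $a$ as functions of $\tau$, and pass to their weak-* limits. These limits sum over $a$ to $\nu(z)$. They vanish almost everywhere on the open set of times at which $a$ is not greedy for $\theta(\tau)$. They therefore have the form $\nu(z)\sigma(a|z)$ with $\sigma$ greedy. By Lemma 10, $w$ converges to $w^*(\theta)$, uniformly away from $\tau=0$. Passing to the limit in (1), and using $F=Cw^*$, gives the first equation.

At almost every $\tau$, the curve and all the functions $\max_{a'}\theta^\top\varphi'_{a'}$ are differentiable. If $a$ is greedy at such a time, the nonnegative function $\max_{a'}\theta^\top\varphi'_{a'}-\theta^\top\varphi'_a$ vanishes there, and so does its derivative. Hence $\dot F=-A_\sigma\dot\theta$, which gives the second equation. ∎

**Lemma 12.** *For every $B,\epsilon>0$ there is an $\eta_0>0$ with the following property. Every run with $\nu\in\mathcal V$, initial norm at most $B$ and roughness at most $\eta_0$ satisfies $J(\theta_t)\le J(\theta_0)+\epsilon$ for all $t$. Its iterates are bounded by a constant depending only on $B$, $\epsilon$ and $\mathcal V$.*

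*Proof.* We first show that $J$ takes finitely many values on $E$. Suppose $\theta,\theta'\in E$ have the same sets of greedy actions, and let $\sigma$ witness $\theta\in E$. Then $F(\theta')=F(\theta)-A_\sigma(\theta'-\theta)$, so

$$J(\theta')\ge J(\theta)-2w^*(\theta)^\top A_\sigma(\theta'-\theta)=J(\theta).$$

Symmetry gives equality, and there are only finitely many patterns of greedy actions.

Until $J$ first exceeds $J(\theta_0)+\epsilon$, coercivity bounds $\theta_t$. Lemma 10, with the same stopping argument as above, then bounds $w_t$. It remains to show that this level is never exceeded.

Suppose it is exceeded along a sequence of runs with roughness tending to zero. Pass to a subsequence on which the laws converge and $J(\theta_0)\to j$. Choose a level $j'\in(j,j+\epsilon)$ that the limiting $J$ does not take on its set $E$. Restart each run at its last time with $J\le j'$ before the first violation.

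The increments vanish, so Lemma 11 gives a limit curve on $[0,1]$ that starts at level $j'$ and never rises above it. By uniform convergence, the violations in late runs occur after this interval. By the choice of restarting time, the curve also never falls below $j'$. Equation (13) makes it a constant point of $E$ at level $j'$, a contradiction. ∎

*Proof of Theorem 2.* Take $\mathcal V=\{\nu\}$. With zero rewards, a solution of (13) satisfies

$$\frac d{d\tau}\|\theta\|^2=-2J(\theta)\le-\kappa'\|\theta\|^2$$

for some $\kappa'>0$, by regularity and homogeneity. Choose $T$ so that every such solution with $\|\theta(0)\|\le1$ has $\|\theta(T)\|+\|w^*(\theta(T))\|\le1/2$.

Write $D_t=\|\theta_t\|+\|w_t\|$. We claim that for all sufficiently large $R$ and sufficiently small roughness, a run with $D_0\le R$ has $D_t=O(R)$ until $\tau_t$ first reaches $T$, and has $D_t\le R$ at that time. Otherwise, divide the weights and rewards in a sequence of counterexamples by $R\to\infty$. Lemmas 10 and 11 then contradict the choice of $T$.

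By Lemma 9, almost surely the claim applies to all sufficiently late consecutive windows. This proves boundedness. Lemma 10 now gives $w_t-w^*(\theta_t)\to0$. Applying Lemma 12 to the tails of the run shows that $J(\theta_t)$ converges. Every limit point of $\theta_t$ therefore starts a limit curve along which $J$ is constant. By (13), that point lies in $E$. Independent transitions form an irreducible chain, so they are covered as well. ∎

**Remark 13.** Deleting $w$ and the correction term from the proof of Lemma 11 shows that the limit curves of Q-learning solve $\dot\theta=F(\theta)$. Suppose this equation is globally exponentially stable at $\theta^*$, and its zero-reward version is globally exponentially stable at $0$. The scaling argument above then gives boundedness. For every $T$, each limit point of the iterates is the endpoint of a solution of length $T$ that starts in a fixed bounded set. Hence each limit point equals $\theta^*$.
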